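# All Heads at Once: A Short Proof of How Spectral Gradient Flow Trains Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow trains the heads of a linear attention layer in stages. Dragutinović, Zhang and Ranganath showed that spectral gradient flow, an idealization of Muon, trains them simultaneously, and gave the trajectory in closed form. We replace their calculation by a single substitution: when the key, query and value matrices equal one diagonal matrix, their three gradients coincide. A one-line matrix identity and Grönwall's inequality then show that the flow has no other solution. Because the flow is discontinuous, this last step is needed to conclude that the weights stay aligned, which the original argument asserts without proof. Our proof is self-contained, holds for every context length, and is exact at positive initialization scale. It also applies to two-layer linear networks.

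## 1 Introduction and Background

Exactly solvable models show how an optimizer affects the order in which a network learns. From small initialization, gradient flow (GF) learns the singular directions of a linear network in stages [9], and does the same with the heads of linear attention [12]. Orthogonalizing the gradient, as Muon [4] does, removes the stages. Vasudeva et al. [10] showed this for linear networks, and Dragutinović, Zhang and Ranganath [2] for linear attention.

The attention theorem is the main new theoretical result of [2] (Theorem 5.1, formally Theorem C.3). Its proof imports the gradient equations from [12] and expands three matrix equations in singular vectors. It then derives three coupled scalar equations per head, reduces them to one, and solves it. Along the way, it infers from the alignment of the gradients at time zero that the weights remain aligned forever. For GF, this follows from the uniqueness theorem for smooth differential equations. That theorem does not cover the spectral flow, which reaches a discontinuity as soon as one head has been learned.

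Our contributions are the following:

- We obtain the trajectory by one matrix substitution, with no system of scalar equations to derive, reduce or solve (Section 2, Appendix B.1).
- We give a short proof that it is the only trajectory. The proof follows a single head, and needs no smoothing, spectral gaps or tracking of singular vectors (Appendix B.2).
- We apply the same argument to the spectral flow theorem of [2] for two-layer linear networks (Section 3, Appendix C).

**Spectral gradient flow.** If $G=O_1\Sigma O_2^\top$ is a compact singular value decomposition (SVD), let $\operatorname{orth}(G)=O_1O_2^\top$, with $\operatorname{orth}(0)=0$. This map commutes with transposition and orthogonal changes of basis, and acts separately on the blocks of a block-diagonal matrix. On a diagonal matrix it takes the sign of each entry.

Spectral GF is the continuous-time form of spectral descent [1]. For a loss $L$, it moves each weight matrix $X$ by

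$$\dot X=\operatorname{orth}(G_X),\qquad G_X:=-\nabla_XL. \tag{1}$$

Since velocities can jump, a *solution* is a locally absolutely continuous curve satisfying (1) for almost every $t$.

## 2 Theory on Spectral GF with Multi-Head Linear Attention

We work in the setting of [2, 12].

**Task.** Draw $w\sim\mathcal N(0,I_D)$ and $x_1,\dots,x_N,x_q\sim\mathcal N(0,\Lambda)$ independently. The covariance $\Lambda$ has orthonormal eigenvectors $g_j$ and eigenvalues $\lambda_j>0$. The model sees $x_q$ and the pairs $(x_n,y_n)$ with $y_n=w^\top x_n$, and must predict $y_q=w^\top x_q$.

**Model.** There are $D$ heads. Their key and query vectors are the rows of $K,Q\in\mathbb R^{D\times D}$, and their scalar values form a diagonal matrix $V$. The prediction and loss are

$$\hat y_q=x_q^\top W\Big(\frac1N\sum_{n=1}^N y_nx_n\Big),\qquad W:=Q^\top VK,\qquad L=\tfrac12\,\mathbb E(y_q-\hat y_q)^2 .$$

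**Assumptions.** Head $j$ starts with key and query $\epsilon_jg_j$ and value $\epsilon_j$. Infinitesimal initialization means the limit in which all $\epsilon_j\downarrow0$.

**Theorem 2.1 (Spectral GF on linear attention [2], informal).** *The key, query and value of every head grow at unit speed until that head is learned, and then stop. The trajectory meets no saddle point. For long contexts, head $j$ is learned at time $\lambda_j^{-1/3}$.*

The formal statement and proof are in Appendix B. The idea is that, in the eigenbasis of $\Lambda$, the loss is a weighted squared distance from $W$ to a diagonal target $A$. If $K=Q=V=Z$ is diagonal, each negative gradient is $Z^2(A-Z^3)$ times a positive diagonal matrix. Orthogonalization keeps only the signs, so each entry of $Z$ rises at unit speed until its cube reaches the target.

To exclude other solutions, we look at the head that finishes last. Its gradient stays positive until training ends, and this keeps it separate from the other heads whatever they do. Deleting it leaves the same problem with one head fewer.

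## 3 The Same Proof for Deep Linear Networks

The number of factors plays no special role. With two factors, squares replace cubes.

**Theorem 3.1 (Spectral GF on two-layer linear networks [2, 10], informal).** *With whitened inputs and aligned infinitesimal initialization, the singular value with target $s$ equals $\min(t^2,s)$ at time $t$.*

Appendix C gives the formal version, which allows rectangular layers and unbalanced initialization.

## 4 Discussion

The closed-form trajectory and its uniqueness rest on separate facts. The formula needs only that orthogonalization acts as the sign function on diagonal matrices. Uniqueness needs that one row and column of $\operatorname{orth}(G)$ can be controlled even when $G$ is singular. Separating the two reduces the calculation of [2] to a few lines, and the remainder of our proof supplies the step asserted there.

**Limitations and Future Work.** As in [2], we assume aligned initialization, exact orthogonalization and no momentum. We also use their parameterization by $K,Q,V$, with as many heads as input dimensions. We make no claim about random initialization or discrete steps.

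## References

[1] D. Carlson, V. Cevher and L. Carin. Stochastic spectral descent for restricted Boltzmann machines. *AISTATS*, 2015.

[2] S. Dragutinović, Y. Zhang and R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.

[3] T. Jacobs and R. Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.

[4] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[5] C. Kang, J. Yun, B. Shin, Y. Cho and C. Yun. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026. Revised as *Uniform spectral growth under factor-wise gradient orthogonalization in low-rank matrix factorization*.

[6] R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM Journal on Matrix Analysis and Applications* 16:327–332, 1995.

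[7] J. Liu, S. Chen, J. Liu and C. Xu. A continuous-time analysis of smoothed matrix-polar spectral gradient flows for Muon-type optimization. arXiv:2608.01911, 2026.

[8] M. Rhee, J. Simon and D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.

[9] A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

[10] B. Vasudeva, P. Deora, Y. Zhao, V. Sharan and C. Thrampoulidis. How Muon's spectral design benefits generalization: A study on imbalanced data. *ICLR*, 2026. arXiv:2510.22980.

[11] R. Zhang, S. Frei and P. Bartlett. Trained transformers learn linear models in-context. *JMLR* 25, 2024.

[12] Y. Zhang, A. Singh, P. Latham and A. Saxe. Training dynamics of in-context learning in linear attention. *ICML*, 2025.

## A Extended Related Work

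**Aligned dynamics.** The attention formula is due to [2], whose proof relies on the same diagonal structure as our substitution. Working in a basis where the weights are diagonal goes back to Saxe et al. [9]. Vasudeva et al. [10] used it to obtain linear growth and saturation under spectral descent, and related scalar reductions appear in [3, 5, 8]. The quadratic form of the attention loss is standard [11]. The gradient equations and the stagewise behavior of GF are from [12]. We rederive what we need.

**Uniqueness.** Kang et al. [5] state uniqueness for a smoothed flow, and for the exact flow while the gradients have full rank. Their revised version also uses a spectral-projector perturbation argument for the active singular directions. Liu et al. [7] prove well-posedness for a smoothed flow. Our concern is uniqueness for the exact flow through all its drops in rank.

Lemma B.3 is inspired by the Sylvester-equation approach to perturbation of the polar factor, as in Li [6]. Here the reference matrix is a multiple of the identity, so the estimate can be read off one column at a time and needs no assumption on rank.

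## B Theory on Linear Attention

Let $e_j$ be the standard basis vectors, and define

$$\hat\lambda_j=\lambda_j^2+\frac{\lambda_j^2+\lambda_j\operatorname{tr}\Lambda}{N},\qquad \rho_j=\big(\lambda_j/\hat\lambda_j\big)^{1/3}.$$

**Assumption B.1.** $K(0)=Q(0)=\sum_j\epsilon_je_jg_j^\top$ and $V(0)=\sum_j\epsilon_je_je_j^\top$, where $0<\epsilon_j<\rho_j$.

**Setup.** Rotating $w$, the tokens, and the rows of $K$ and $Q$ together preserves the loss and the flow. In proofs we therefore take $g_j=e_j$.

Put $\hat\Lambda=\frac1N\sum_nx_nx_n^\top$. The Gaussian moment $\mathbb E[\|x\|^2xx^\top]=2\Lambda^2+(\operatorname{tr}\Lambda)\Lambda$ gives $S:=\mathbb E\hat\Lambda^2=\operatorname{diag}(\hat\lambda_j)$. Since $y_q-\hat y_q=x_q^\top(I-W\hat\Lambda)w$,

$$2L=\operatorname{tr}\Lambda-2\sum_j\lambda_j^2W_{jj}+\sum_{i,j}\lambda_i\hat\lambda_jW_{ij}^2 .$$

Thus, up to an additive constant, $L$ equals

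$$F=\tfrac12\sum_{i,j}\lambda_i\hat\lambda_j\,(W-A)_{ij}^2,\qquad A:=\operatorname{diag}(\rho_j^3).$$

With $E=\Lambda(A-W)S$, the chain rule gives

$$G_K=VQE,\qquad G_Q=VKE^\top,\qquad G_V=\text{the diagonal part of }QEK^\top. \tag{2}$$

### B.1 Spectral Gradient Flow

**Theorem B.2 (Spectral GF on linear attention).** *Under Assumption B.1, the flow (1) has exactly one solution, namely*

$$K=Q=\sum_jz_j(t)\,e_jg_j^\top,\qquad V=\sum_jz_j(t)\,e_je_j^\top,\qquad z_j(t)=\min(\epsilon_j+t,\rho_j).$$

*Head $j$ is learned at time $T_j=\rho_j-\epsilon_j$. The only critical point on the trajectory is the global minimum reached at time $\max_jT_j$. As all $\epsilon_j\downarrow0$, uniformly in $t\ge0$,*

$$z_j(t)\to\min\Big[t,\big(\lambda_j/\hat\lambda_j\big)^{1/3}\Big],\qquad Q^\top VK\to\sum_j\min\Big[t^3,\frac{\lambda_j}{\hat\lambda_j}\Big]g_jg_j^\top .$$

*The limiting learning time $\rho_j$ tends to $\lambda_j^{-1/3}$ as $N\to\infty$.*

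**Proof of the formula.** Substitute $K=Q=V=Z:=\operatorname{diag}(z_j)$ in (2). All the matrices are diagonal, so

$$G_K=G_Q=G_V=\operatorname{diag}\big(\gamma_j(z_j)\big),\qquad \gamma_j(z):=\lambda_j\hat\lambda_j\,z^2(\rho_j^3-z^3). \tag{3}$$

The sign of $\gamma_j(z_j(t))$ is $1$ for $t<T_j$ and $0$ for $t>T_j$. This is exactly $\dot z_j(t)$, so (1) holds. The gradient is nonzero before time $\max_jT_j$, and $F=0$ from then on. The limits follow from $|z_j(t)-\min(t,\rho_j)|\le\epsilon_j$ and $\hat\lambda_j\to\lambda_j^2$. ∎

### B.2 Uniqueness

Measure row $j$ and column $j$ of a square matrix by the seminorm

$$|Y|_j=\|Ye_j\|+\|Y^\top e_j\|.$$

**Lemma B.3.** *For every square matrix $G$ and every $\gamma>0$,*

$$|\operatorname{orth}(G)-I|_j\le\frac2\gamma\,|G-\gamma I|_j .$$

**Proof.** Let $O=\operatorname{orth}(G)$, $P=(GG^\top)^{1/2}$ and $\Delta=G-\gamma I$. The SVD gives $PO=G$ and $OG^\top=P$, so

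$$(P+\gamma I)(O-I)=\Delta-O\Delta^\top .$$

Apply both sides to $e_j$. Since $P\succeq0$ and $\|O\|_{\rm op}\le1$, we get $\gamma\|(O-I)e_j\|\le|\Delta|_j$. Add the same inequality for $G^\top$. ∎

Call head $j$ *isolated at level $z$* if $|X-zI|_j=0$ for each $X\in\{K,Q,V\}$. Every matrix in (2) is then block diagonal, with $\{j\}$ as one block. Multiplying block by block shows that:

- **(a)** $|G_X-\gamma_j(z)I|_j=0$ for each $X$;
- **(b)** the complementary blocks of the $G_X$ are given by (2) with index $j$ deleted.

**Proof of uniqueness in Theorem B.2.** We show by induction on $D$ that every solution on an interval $[0,\tau]$ has $K=Q=V=Z$. In the induction, $\lambda_i$ and $\hat\lambda_i$ are arbitrary positive numbers. The case $D=0$ is empty. For $D\ge1$, choose $j$ with $T_j$ largest.

*The last head stays isolated.* Let

$$\delta(t)=\sum_{X\in\{K,Q,V\}}|X(t)-z_j(t)I|_j,$$

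so that $\delta(0)=0$. Work on $[0,s]$, where $s\le\tau$ and $s<T_j$. There $\dot z_j=1$ and $\gamma_j(z_j)\ge c$ for some $c>0$.

Overwriting row and column $j$ of each weight matrix by those of $z_jI$ isolates head $j$, and moves the weights by at most $\delta$ in Frobenius norm. The $G_X$ are polynomials in the weights, hence Lipschitz on bounded sets. So (a) gives $|G_X-\gamma_j(z_j)I|_j\le C\delta$ on $[0,s]$, for some constant $C$. By (1) and Lemma B.3,

$$\delta(t)\le\sum_X\int_0^t|\operatorname{orth}(G_X)-I|_j\,dt'\le\frac{6C}{c}\int_0^t\delta(t')\,dt'.$$

Grönwall's inequality gives $\delta=0$ on $[0,s]$, and by continuity on $[0,\min(\tau,T_j)]$.

*The other heads follow by induction.* On this interval they solve the flow with index $j$ deleted, by (b) and because $\operatorname{orth}$ acts blockwise. Hence $K=Q=V=Z$ there.

*Nothing moves afterwards.* If $\tau>T_j$, then $F=0$ at time $T_j$, because $T_j$ is largest. Along any solution,

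$$\dot F=-\sum_X\langle G_X,\operatorname{orth}(G_X)\rangle\le0$$

almost everywhere, since each inner product is a sum of singular values. So $F$ stays zero. Then $E$ and all the velocities vanish, and the weights are constant on $[T_j,\tau]$, as is $Z$. ∎

### B.3 Gradient Flow

The same substitution gives the contrast with GF drawn in [2]. The vector field of GF is polynomial, so its solution is unique. By (3), that solution is $K=Q=V=\operatorname{diag}(z_j)$, where now $\dot z_j=\gamma_j(z_j)$. As $\epsilon_j\downarrow0$, head $j$ reaches a fixed level $b\in(0,\rho_j)$ at time

$$\int_{\epsilon_j}^b\frac{dz}{\gamma_j(z)}=\frac1{\lambda_j^2}\int_{\epsilon_j}^b\Big(\frac1{z^2}+\frac z{\rho_j^3-z^3}\Big)dz=\frac1{\lambda_j^2\epsilon_j}+O(1).$$

These diverging waiting times separate the heads under GF, and they are absent from Theorem B.2.

## C Theory on Deep Linear Networks

**Setup.** Consider the network $x\mapsto VUx$, where $U$ and $V$ are now unconstrained rectangular matrices. With whitened inputs, the squared loss is a constant plus

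$$F=\tfrac12\|\Sigma_{yx}-VU\|_F^2 .$$

Here $\Sigma_{yx}$ is the input-output correlation matrix, with SVD $\sum_{k=1}^Ds_kq_kr_k^\top$ and $s_1\ge\dots\ge s_D>s_{D+1}:=0$.

**Assumption C.1.** $U(0)=\sum_k\alpha_kh_kr_k^\top$ and $V(0)=\sum_k\beta_kq_kh_k^\top$, where the $h_k$ are orthonormal, $\alpha_k,\beta_k>0$ and $\alpha_k\beta_k<s_k$.

**Theorem C.2 (Spectral GF on two-layer linear networks).** *Under Assumption C.1, the flow (1) has exactly one solution, and*

$$VU=\sum_k\min\big[(\alpha_k+t)(\beta_k+t),\,s_k\big]\,q_kr_k^\top .$$

*In the limit of infinitesimal initialization, mode $k$ equals $\min(t^2,s_k)$ and is learned at time $\sqrt{s_k}$. For $m=D,\dots,0$, the limiting product at time $\sqrt{s_{m+1}}$ is therefore*

$$\sum_{k\le m}s_{m+1}q_kr_k^\top+\sum_{k>m}s_kq_kr_k^\top .$$

**Proof.** Use orthonormal bases extending $(r_k)$, $(h_k)$ and $(q_k)$. With $E=\Sigma_{yx}-VU$, we have $G_U=V^\top E$ and $G_V=EU^\top$. Padding with zeros takes solutions to solutions, so we may assume all matrices are square and of the same size.

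Suppose that $|U-uI|_k=|V-vI|_k=0$. Block multiplication gives the analogues of (a) and (b):

$$|G_U-v(s_k-uv)I|_k=|G_V-u(s_k-uv)I|_k=0, \tag{4}$$

and the complementary blocks are the negative gradients of the problem with index $k$ deleted.

*Formula.* Let $T_k>0$ solve $(\alpha_k+T_k)(\beta_k+T_k)=s_k$. Put $u_k=\alpha_k+\min(t,T_k)$ and $v_k=\beta_k+\min(t,T_k)$. At $(u_k,v_k)$, both scalars multiplying $I$ in (4) are positive before $T_k$ and zero afterwards. So $U=\operatorname{diag}(u_k)$ and $V=\operatorname{diag}(v_k)$, with zeros beyond index $D$, solve (1).

*Uniqueness.* As in Appendix B.2, a solution that reaches $F=0$ stays fixed. This settles $D=0$.

For $D\ge1$, choose $k$ with $T_k$ largest and put $\delta=|U-u_kI|_k+|V-v_kI|_k$. On each interval $[0,s]$ with $s<T_k$, both scalars in (4) are bounded below by a positive constant. Overwriting row and column $k$ and applying Lemma B.3 gives $\delta(t)\le C'\int_0^t\delta$, as before. Hence $\delta=0$ up to time $T_k$. Induction determines the complementary blocks up to that time, at which $F=0$. ∎

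## D Questions and Answers

- **Does a diagonal start automatically give a diagonal trajectory?** No, even though the gradients are diagonal at every diagonal point. Take $g_j=e_j$ and start linear attention from zero. For any orthogonal matrix $R$, consider $K=Q=tR$ and $V=tI$. For $0<t<\min_j\rho_j$, the matrix $E$ is diagonal and positive definite. By (2), $G_K=G_Q=t^2RE$, and $G_V$ has positive diagonal entries. Their orthogonalizations are $R$, $R$ and $I$, so every such curve solves (1) on this interval. This is why uniqueness needs an argument, and why infinitesimal initialization must be read as a limit.

- **What if eigenvalues coincide, or several heads finish together?** Nothing changes. The induction may remove any head with largest $T_j$, and no step divides by a difference of eigenvalues.
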